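# A Short Convergence Proof for First-order Constrained Trilevel Optimization Over Distributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust coreset selection over a distributed network leads to a trilevel problem with constraints at every level. Jiao et al. introduced the F²CTO algorithm for this problem and proved that it reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3/2})$ iterations. This note gives a shorter proof of their theorem, with the same assumption, step-size and range of horizons, and with smaller constants. A whole round of the algorithm is treated as one projection onto a consensus set, and each worker's local model is compared with the model it has just received. The four block analyses and the local-global gap lemma of the original proof then reduce to two inequalities. A two-worker example shows that the exponent $3/2$ is sharp for this step-size under the stated assumption.

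## I. Introduction

Edge devices often hold more data than can be stored or used for training, and privacy prevents them from pooling it. Coreset selection responds by keeping a small, representative subset on each device. When the trained model must also resist adversarial perturbations, the selection problem has three nested levels. Jiao et al. [1] formulated this problem, reduced it to a penalized single-level problem, and proposed the federated method F²CTO. Their main theorem bounds its iteration complexity by $\mathcal O(\epsilon^{-3/2})$.

The proof in [1] follows the four updates of the algorithm one at a time. Each block of variables gets its own optimality condition and descent inequality. The last block is awkward, because the analysis has by then moved to the new global model, which the worker has not seen. A separate lemma is needed to compare that model with the worker's local one. This raises a question: *can a round be analyzed as a single step?*

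It can, for two reasons. First, the workers' projections and the master's aggregation together form one Euclidean projection. Second, the analysis may move the model and the last block simultaneously. The reference point is then the *old* global model, from which the local model is just one gradient step away. The contributions are as follows.

**1.** We prove the main theorem of [1] from one projection inequality for the whole network and one smoothness estimate for a generic worker. Local models are never compared with their aggregate.

**2.** The argument covers the full range $T\ge L^3$ and improves the constant $8\Delta+32L^2B^2$ of [1] to $4\Delta+4L^2B^2$ (notation in Sec. IV).

**3.** We show by example that the one error term left in the proof cannot be removed.

## II. Related Work

### A. Coreset Selection and Trilevel Optimization

Bilevel formulations of coreset selection appear in [2], [3], and federated trilevel optimization without level-wise constraints is studied in [4]. The problem, algorithm, stationarity measure and rate considered here are all due to [1]. We also keep its overall plan of summing a descent inequality with an $\mathcal O(\eta^3)$ error. The later work [5] treats deeper hierarchies with a different algorithm, based on cutting planes. To our knowledge, [1] contains the only earlier proof of the theorem. Table I compares the two arguments.

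**Table I. Comparison of the two proofs.**

| | Proof in [1] | This note |
|---|---|---|
| Optimality conditions for the updates | four, one per block | one, for the whole round |
| Descent estimates | four, derived separately | one sum over three moves |
| Local model is compared with | the new aggregate (separate lemma) | its own starting point (one line) |
| Smoothness of the averaged objective | derived and used | not needed |
| Constant in the rate | $8\Delta+32L^2B^2$ | $4\Delta+4L^2B^2$ |

### B. Block and Inexact Gradient Methods

The tools used below are standard. Viewing averaging as a projection onto a consensus set is classical [6]. Adding descent inequalities along a Gauss–Seidel sweep is the usual approach to block methods [7], [8]. Treating a gradient evaluated at a shifted point as an inexact gradient goes back at least to [9]; our handling of that error follows [10, Example 2 and Theorem 1]. Simultaneous and alternating updates of shared and personal variables are compared in [11]. What is new here is the way these ideas are combined for F²CTO. No convergence result from these works is invoked.

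## III. Distributed Robust Coreset Selection

### A. Problem Setup

A master coordinates $N$ workers, who share a model $w\in W\subset\mathbb R^d$. Worker $i$ also holds data weights $\alpha_i\in A_i$, evaluation perturbations $q_i\in Q_i$ and training perturbations $p_i\in P_i$. In [1], $W$ is a Euclidean ball and $Q_i,P_i$ are boxes. The set $A_i$ is the probability simplex: [1] writes $\|\alpha_i\|=1$ and takes the set to be convex, so that norm is $\ell_1$. We use only that all these sets are nonempty, compact and convex. From now on, all norms are Euclidean.

Write $u_i=(\alpha_i,q_i,w,p_i)$ and $\mathcal X_i=A_i\times Q_i\times W\times P_i$. The value-function reformulation of [1] produces the penalized problem

$$
\min\ \mathcal L=\frac1N\sum_{i=1}^N\mathcal L_i(u_i)\qquad\text{s.t. } u_i\in\mathcal X_i,\quad i=1,\dots,N,
$$

where $\mathcal L_i$ is worker $i$'s first-level objective plus penalties for suboptimality at the lower levels.

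As in the analysis of [1], each $\mathcal L_i$ is a fixed function of $u_i$ whose gradients are evaluated exactly. Thus the theorem, there and here, concerns the penalized problem and does not account for errors in approximating the value functions.

### B. The Distributed Alternating Projected Gradient Algorithm

Let $\Pi_C$ denote projection onto $C$. Starting from a feasible point, F²CTO with step-size $\eta$ performs the following updates in round $t$:

$$
\begin{aligned}
\alpha_i^{t+1}&=\Pi_{A_i}\big(\alpha_i^t-\eta\nabla_\alpha\mathcal L_i(\alpha_i^t,q_i^t,w^t,p_i^t)\big),\\
q_i^{t+1}&=\Pi_{Q_i}\big(q_i^t-\eta\nabla_q\mathcal L_i(\alpha_i^{t+1},q_i^t,w^t,p_i^t)\big),\\
w_i^{t+1}&=w^t-\eta\nabla_w\mathcal L_i(\alpha_i^{t+1},q_i^{t+1},w^t,p_i^t),\\
p_i^{t+1}&=\Pi_{P_i}\big(p_i^t-\eta\nabla_p\mathcal L_i(\alpha_i^{t+1},q_i^{t+1},\Pi_W(w_i^{t+1}),p_i^t)\big).
\end{aligned}\tag{1}
$$

The master then broadcasts

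$$
w^{t+1}=\Pi_W(\bar w),\qquad \bar w=\frac1N\sum_{i=1}^N w_i^{t+1}.\tag{2}
$$

Each round also includes one upload and one broadcast of a vector in $\mathbb R^d$ for refining the value functions. We write $u_i^t=(\alpha_i^t,q_i^t,w^t,p_i^t)$ and $\mathcal L^t=\frac1N\sum_i\mathcal L_i(u_i^t)$.

## IV. Theoretical Analyses

The definitions and the assumption are those of [1].

**Definition 1 (Stationarity gap).** The vector $G^t$ stacks $(w^t-w^{t+1})/\eta$ and, for every $i$, the three vectors

$$
\frac{\alpha_i^t-\alpha_i^{t+1}}{\eta N},\qquad \frac{q_i^t-q_i^{t+1}}{\eta N},\qquad \frac{p_i^t-p_i^{t+1}}{\eta N}.
$$

**Definition 2 ($\epsilon$-stationary point).** Iterate $t$ is $\epsilon$-stationary if $\|G^t\|^2\le\epsilon$. The first such $t$ is denoted by $T(\epsilon)$.

**Assumption 1 ($L$-smoothness).** For some $L>0$, every $\nabla\mathcal L_i$ is $L$-Lipschitz on $\mathcal X_i$.

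By compactness, the constants

$$
B=\max_i\max_{u\in\mathcal X_i}\|\nabla_w\mathcal L_i(u)\|,\qquad \Delta=\mathcal L^0-\min\mathcal L
$$

are finite. The constant $B$ is called $B_w$ in [1].

**Lemma 1 (One-round descent).** *Under Assumption 1, if $0<\eta\le1/L$, then*

$$
\mathcal L^{t+1}\le\mathcal L^t-\frac\eta4\|G^t\|^2+\eta^3L^2B^2 .
$$

**Theorem 1 (Iteration complexity).** *Under Assumption 1, let $T\ge L^3$ be an integer and let $\eta=T^{-1/3}$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\|G^t\|^2\le\frac{4\Delta+4L^2B^2}{T^{2/3}}.\tag{3}
$$

*In particular, $T(\epsilon)<T$ whenever*

$$
T\ge\max\left\{L^3,\ \frac{(4\Delta+4L^2B^2)^{3/2}}{\epsilon^{3/2}}\right\}.\tag{4}
$$

Theorem 1 of [1] is the same statement with the larger constant $8\Delta+32L^2B^2$, so it follows.

**Theorem 2 (Communication complexity).** *With the smallest integer $T$ satisfying (4), each worker exchanges $\mathcal O(d\,\epsilon^{-3/2})$ scalars before an $\epsilon$-stationary point is reached.*

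The proofs are in Sec. VII.

## V. An Example

One might hope to simplify further by removing the error term from Lemma 1. The following example, which the proofs do not use, rules this out.

Take $N=2$, $T\ge8$, $\eta=T^{-1/3}$ and $W=P_1=P_2=[-T,T]$. Let $\phi(x)=x^2/2$ for $|x|\le1$ and $\phi(x)=|x|-1/2$ otherwise, and set

$$
\mathcal L_1=\phi(w-p_1)+w,\qquad \mathcal L_2=-w .
$$

Assumption 1 holds with $L=2$, and $B=2$. Put $s=2\eta/(3-2\eta)$, so that $2\eta/3\le s\le1/2$. Start from $w^0=0$ and $p_1^0=-s$, which gives $\Delta=s^2/4\le1/16$.

Suppose that $w^t-p_1^t=s$ and that no projection is active in round $t$. Then

$$
w_1^{t+1}=w^t-\eta(s+1),\qquad w_2^{t+1}=w^t+\eta,\qquad w_1^{t+1}-p_1^t=s-\eta(s+1)=-s/2 .
$$

Hence $w$ and $p_1$ both decrease by $\eta s/2\le1/8$, and their difference remains $s$. For $t<T$, these variables and the local models have absolute value at most $T/8+5/4<T$, so by induction no projection is ever active. Therefore $\mathcal L^t$ is constant, while

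$$
\|G^t\|^2\ge (s/2)^2\ge\tfrac19T^{-2/3}\qquad\text{for all } t<T.
$$

So, for this step-size, no bound depending only on $L$, $B$ and $\Delta$ can improve the power of $T$ in (3). The example concerns Assumption 1: its domain grows with $T$, and we do not claim that it arises from a coreset loss.

## VI. Conclusion

A round of F²CTO is one projected step on a consensus set, with a gradient error of at most $\eta LB$ per worker. This description gives the $\mathcal O(\epsilon^{-3/2})$ guarantee of [1] directly, with smaller constants and no additional hypothesis.

## VII. Appendix: Proofs of Theorems 1 and 2

We use two textbook facts [12]. Let $C$ be closed and convex, and let $x\in C$.

**(P)** If $\delta=\Pi_C(x-\eta h)-x$, then $\langle h,\delta\rangle\le-\|\delta\|^2/\eta$, and hence $\|\delta\|\le\eta\|h\|$. This is the inequality $\langle y-\Pi_Cy,\ x-\Pi_Cy\rangle\le0$ at $y=x-\eta h$.

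**(S)** If $\nabla f$ is $L$-Lipschitz on $C$ and $x+\delta\in C$, then $f(x+\delta)-f(x)\le\langle\nabla f(x),\delta\rangle+\frac L2\|\delta\|^2$.

**Proof of Lemma 1.** Let $\delta_i=u_i^{t+1}-u_i^t$, and let $h_i$ stack the four partial gradients that worker $i$ evaluates in (1).

*The round is one projection.* Let $\mathcal C$ be the closed convex set of tuples in $\mathcal X_1\times\dots\times\mathcal X_N$ whose $w$-components agree. Projection onto $\mathcal C$ acts separately on each $\alpha_i$, $q_i$ and $p_i$. On the $w$-components it performs (2), because $\sum_i\|w-w_i^{t+1}\|^2$ equals $N\|w-\bar w\|^2$ plus a constant. Thus $(u_i^{t+1})_i=\Pi_{\mathcal C}\big((u_i^t-\eta h_i)_i\big)$, and (P) gives

$$
\sum_i\langle h_i,\delta_i\rangle\le-\frac1\eta\sum_i\|\delta_i\|^2.\tag{5}
$$

*One estimate per worker.* Pass from $u_i^t$ to $u_i^{t+1}$ in three orthogonal moves within $\mathcal X_i$: change $\alpha_i$, then $q_i$, then $w$ and $p_i$ **together**. Adding (S) over these moves gives

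$$
\mathcal L_i(u_i^{t+1})-\mathcal L_i(u_i^t)\le\langle\hat h_i,\delta_i\rangle+\frac L2\|\delta_i\|^2,
$$

where $\hat h_i$ is $h_i$ with its $p$-gradient evaluated at $w^t$ in place of $\Pi_W(w_i^{t+1})$. By (P), these two points are at most $\eta B$ apart, so $\|\hat h_i-h_i\|\le\eta LB$. Using $L\le1/\eta$ and $\eta LB\|\delta_i\|\le\frac1{4\eta}\|\delta_i\|^2+\eta^3L^2B^2$, we obtain

$$
\mathcal L_i(u_i^{t+1})-\mathcal L_i(u_i^t)\le\langle h_i,\delta_i\rangle+\frac3{4\eta}\|\delta_i\|^2+\eta^3L^2B^2.\tag{6}
$$

Average (6) over $i$ and apply (5):

$$
\mathcal L^{t+1}-\mathcal L^t\le-\frac1{4\eta N}\sum_i\|\delta_i\|^2+\eta^3L^2B^2 .
$$

Finally, $\frac1N\sum_i\|\delta_i\|^2\ge\eta^2\|G^t\|^2$ by Definition 1. Indeed, the $w$-terms on the two sides agree, and every other term has weight $1/N$ on the left and $1/N^2$ on the right. ∎

**Proof of Theorem 1.** The condition $T\ge L^3$ says that $\eta\le1/L$. Summing Lemma 1 over $t<T$ and using $T\eta^3=1$ gives

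$$
\frac\eta4\sum_{t=0}^{T-1}\|G^t\|^2\le\Delta+L^2B^2 .
$$

Since $\eta T=T^{2/3}$, this is (3). Under (4), the right side of (3) is at most $\epsilon$, so some $t<T$ has $\|G^t\|^2\le\epsilon$. ∎

**Proof of Theorem 2.** We count as in [1]. In each round, a worker sends two vectors in $\mathbb R^d$ and receives two. The total is $4d\,T(\epsilon)=\mathcal O(d\,\epsilon^{-3/2})$ scalars by Theorem 1. ∎

## References

[1] Y. Jiao, K. Jiao, K. Yang, N. Aitsaadi, I. Fajjari, and R. Li, "First-order constrained trilevel optimization over distributed networks for robust coreset selection," arXiv:2607.27632, 2026.

[2] Z. Borsos, M. Mutný, and A. Krause, "Coresets via bilevel optimization for continual learning and streaming," *NeurIPS*, 2020.

[3] J. Hao, K. Ji, and M. Liu, "Bilevel coreset selection in continual learning: A new formulation and algorithm," *NeurIPS*, 2023.

[4] Y. Jiao, K. Yang, T. Wu, C. Jian, and J. Huang, "Provably convergent federated trilevel learning," *AAAI*, 2024.

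[5] Y. Jiao, K. Yang, and J. Huang, "Federated soft poly-level learning over a distributed network with guaranteed convergence," arXiv:2611.17722, 2026.

[6] N. Parikh and S. Boyd, "Proximal algorithms," *Foundations and Trends in Optimization*, vol. 1, no. 3, 2014.

[7] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Mathematical Programming*, vol. 146, 2014.

[8] X. Cai, C. Song, S. J. Wright, and J. Diakonikolas, "Cyclic block coordinate descent with variance reduction for composite nonconvex optimization," arXiv:2212.05088, 2022.

[9] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, 2014.

[10] Y. Nabou, F. Glineur, and I. Necoara, "Proximal gradient methods with inexact oracle of degree $q$ for composite optimization," arXiv:2401.10624, 2024.

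[11] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," arXiv:2204.03809, 2022.

[12] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
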